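# Sharp contraction rates and the limits of borrowing in Bayesian spatial monotonic regression

Claude

*Autonomous unpublished manuscript*

## Summary

We study the posterior distribution that Rohrbeck, Costain and Frigessi proposed for bounded monotonic regression functions on $K$ regions, and proved consistent for continuous functions. We assume normal responses, $m\ge2$ explanatory variables with densities bounded above and below, and independent variance priors with enough mass near the truth. In a region with $T$ observations and bounded total neighbour weight, the posterior contracts at rate $(\log T/T)^{1/(2m)}+(\omega/T)^{1/\{2-\min(p,1)\}}$, where $\omega$ and $p$ are the strength and exponent of the spatial interaction. Discontinuities are allowed, the bound is uniform in $K$ and $\omega$, and neither term can be reduced. If all regions have the same function and sample size, and each has a positive, bounded number of neighbours, the worst-case rate for the error averaged over regions is exactly $\min[1,\{\log(2+T+\omega)/T\}^{1/(2m)}]$, whatever $K$. Thus no choice of $\omega$ lets neighbours improve the worst-case rate. On a square lattice with known variances, a prior that shares point processes between regions does improve it, and is adaptively minimax up to a logarithmic factor.

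*Some key words*: Gibbs measure; Isotonic regression; Marked point process; Minimax rate; Posterior contraction; Spatial dependence.

## 1. Introduction

Areal data often call for a separate regression function in each region, although adjacent regions are expected to behave alike. Rohrbeck et al. (2018) treat this problem under monotonicity. They give each function a marked point process prior of the type introduced by Saarela & Arjas (2011), and couple the functions through a Gibbs factor whose strength $\omega$ is chosen by cross-validation. Their Theorem 1 gives Hellinger consistency when the functions are continuous, $\omega$ and the number of regions are fixed, and every regional sample size diverges. It provides no rate, and so cannot show what the coupling gains or costs.

For a single bounded monotonic function of $m\ge2$ variables and $T$ observations, the minimax $L_2$ rate is $T^{-1/(2m)}$ up to logarithmic factors. Least squares and block estimators attain it up to such factors (Chatterjee et al., 2018; Han et al., 2019; Deng & Zhang, 2020). Bayesian rates are available for univariate monotone regression (Chakraborty & Ghosal, 2021), for compound Poisson priors in a univariate boundary model (Reiss & Schmidt-Hieber, 2020) and for transformed additive functions (Kim & Mak, 2026). The closest multivariate result is that of Wang & Ghosal (2023). They project an unrestricted posterior onto the monotonic functions and obtain the optimal $L_1$ rate, but note that their construction gives a suboptimal rate in $L_2$. The point process construction has been extended to ordinal responses (Saarela et al., 2023), but we know of no contraction rate for it, with or without spatial coupling.

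We derive matching upper and lower rates for the posterior of Rohrbeck et al. (2018), for normal responses and under Condition 1 below. Theorem 1 covers all bounded monotonic functions. For moderate $\omega$ it gives the single-region minimax rate up to a logarithmic factor. Theorem 2 shows that the logarithm is a property of the prior, and that arbitrarily many regions with the same function leave the worst-case rate unchanged. Theorem 3 shows, on a lattice, how much could have been borrowed and gives a prior that nearly achieves this. All proofs are in the Appendix.

## 2. Model and posterior contraction

### 2·1. *Data and notation*

After rescaling, let $X=[0,1]^m$ and let $\mathcal M$ be the set of Borel functions $X\to[0,1]$ that are non-decreasing in each coordinate. Region $k$ $(k=1,\ldots,K)$ supplies $T_k$ independent pairs with

$$x\sim G_k,\qquad y\mid x\sim\text{Normal}\{\lambda_k(x),\theta_k\},\qquad\lambda_k\in\mathcal M .$$

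The regions are sampled independently and $\mathcal D$ denotes all the data. Candidate parameter values carry a tilde. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Lebesgue $L_2$ and $L_1$ norms. The squared Hellinger distance $H_k^2$ is one minus the affinity between the laws of $(x,y)$ under $(\tilde\lambda_k,\tilde\theta_k)$ and $(\lambda_k,\theta_k)$. The errors averaged over regions are given by

$$\bar H^2=\frac1K\sum_{k=1}^KH_k^2,\qquad\bar E^2=\frac1K\sum_{k=1}^K\|\tilde\lambda_k-\lambda_k\|^2 .$$

### 2·2. *The prior*

We recall the prior $\phi$ of Rohrbeck et al. (2018) for one function. The number of points has distribution $\mathrm{pr}(N=n)=\eta^{-1}(1-1/\eta)^n$ $(n\ge0)$, where $\eta>1$. Each of the $I=2^m-1$ non-empty subsets of coordinates defines the part of $X$ on which exactly those coordinates are positive. The numbers of points in these parts are uniform over the vectors with sum $N$, and the locations $\xi_j$ are independent and uniform on their parts. Given the locations, the marks $\delta_j$ are uniform on the set of vectors in $[0,1]^N$ with $\delta_i\le\delta_j$ whenever $\xi_i\preceq\xi_j$, where $\preceq$ is the componentwise order. The function generated by the points is

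$$\tilde\lambda(x)=\max\{\delta_j:\xi_j\preceq x\},\qquad\max\emptyset=0 .$$

We take the variances to be a priori independent with priors $\pi_k$, as in the implementation of Rohrbeck et al. (2018). For $p>0$ and symmetric weights $d_{k,k'}\ge0$, put $d_k=\sum_{k'\ne k}d_{k,k'}$ and

$$\Gamma(f,g)=\int_X(f^p-g^p)(f-g)\,\mathrm dx,\qquad\mathcal E=\sum_{k<k'}d_{k,k'}\Gamma(\tilde\lambda_k,\tilde\lambda_{k'}).$$

Let $\nu=\prod_k(\phi\times\pi_k)$, and let $L$ be the likelihood divided by its value at the truth. The posterior distribution is

$$\Pi(\mathcal A\mid\mathcal D,\omega)=\frac{\int_{\mathcal A}Le^{-\omega\mathcal E}\,\mathrm d\nu}{\int Le^{-\omega\mathcal E}\,\mathrm d\nu},\qquad\omega\ge0. \tag{1}$$

Our rates require the following assumption.

*Condition* 1. There is a constant $B\ge1$ such that, for each $k$, the variance $\theta_k$ and the density of $G_k$ lie in $[1/B,B]$, and $\pi_k(|\tilde\theta_k-\theta_k|\le u)\ge u/B$ for $0<u\le1$.

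Inverse gamma priors and known variances are both allowed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m,\eta,p,B$ and, in Theorem 2, on the bound $D$. Their values may change between appearances. Put $q=\min(p,1)$ and

$$\varepsilon(T,\omega)=\min\left[1,\left\{\frac{\log(2+T+\omega)}{T}\right\}^{1/(2m)}\right],\qquad\varepsilon_T=\varepsilon(T,0).$$

### 2·3. *Contraction in each region*

THEOREM 1. *Let $m\ge2$ and assume Condition 1. For any $K$, any $\lambda_1,\ldots,\lambda_K\in\mathcal M$ and any region $k$ with $T=T_k\ge1$, with probability at least $1-3\exp(-T\varepsilon_T^2)$,*

$$\sup_{\omega\ge0}\ \Pi\left[H_k>C\left\{\varepsilon_T+\left(\frac{\omega d_k}{T}\right)^{1/(2-q)}\right\}\ \middle|\ \mathcal D,\omega\right]\le\exp(-T\varepsilon_T^2).$$

*The same holds with $\|\tilde\lambda_k-\lambda_k\|$ in place of $H_k$.*

The other regions may have any sample sizes. Because the bound holds for all $\omega$ at once, it applies to a value selected by cross-validation. For consistency alone, Condition 1 can be dropped.

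PROPOSITION 1. *Let $m\ge1$, and fix $K$, the weights and $\lambda_1,\ldots,\lambda_K\in\mathcal M$. Suppose that $G_k$ is absolutely continuous and that $\pi_k$ gives positive mass to every neighbourhood of $\theta_k$. For any deterministic sequence $\bar\omega=o(T_k)$ and any $\epsilon>0$,*

$$\sup_{\omega\le\bar\omega}\Pi(H_k>\epsilon\mid\mathcal D,\omega)\to0$$

*almost surely as $T_k\to\infty$, whatever the other sample sizes.*

For independent variance priors this contains Theorem 1 of Rohrbeck et al. (2018), without continuity of the functions or full support of the designs. The next result shows that the second term in Theorem 1, including its dependence on $p$, is necessary.

PROPOSITION 2. *Let $m\ge2$, $K=2$, $d_{1,2}=1$ and $T_1=T_2=T$, and assume Condition 1. Let $\lambda_1=0$ and $\lambda_2=1$. If $\omega_T$ is deterministic and $b_T=\min\{1,(\omega_T/T)^{1/(2-q)}\}\ge\varepsilon_T$, then $\Pi\{\max(H_1,H_2)\le cb_T\mid\mathcal D,\omega_T\}\to0$ in probability as $T\to\infty$.*

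### 2·4. *Regions with a common function*

Coupling should be most useful when all regions have the same function. Define

$$\lambda^\circ(x)=\mathbb 1(x_1+\cdots+x_m\ge m/2).$$

THEOREM 2. *Let $m\ge2$ and assume Condition 1. Suppose that $d_{k,k'}\in\{0,1\}$, and that $1\le d_k\le D$, $T_k=T\ge1$ and $\lambda_k=\lambda\in\mathcal M$ for all $k$.*

(i) *With probability at least $1-C\exp(-KT\varepsilon_T^2)$,*

$$\sup_{\omega\ge0}\Pi\{\bar H>C\varepsilon(T,\omega)\mid\mathcal D,\omega\}\le\exp(-KT\varepsilon_T^2).$$

(ii) *If $\lambda=\lambda^\circ$, then with probability at least $1-C\exp(-KT\varepsilon_T^2)$,*

$$\sup_{\omega\ge0}\Pi\{\bar E<c\,\varepsilon(T,\omega)\mid\mathcal D,\omega\}\le\exp(-KT\varepsilon_T^2).$$

(iii) *If $\|\lambda\|>0$, there is an $\epsilon>0$, depending on $\lambda$ and $T$ but not on $K$, such that $\sup_{\omega\ge0}\Pi(\bar E\le\epsilon\mid\mathcal D,\omega)\le e^{-K}$ with probability at least $1-2e^{-K}$.*

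Lemma A4 gives $\bar E\le C\bar H$. Hence $\varepsilon(T,\omega)$ is the exact worst-case rate in both losses as $KT\to\infty$. It does not involve $K$ and is smallest at $\omega=0$. Part (iii) shows that the failure to pool is not confined to discontinuous functions: for fixed $T$, the posterior is inconsistent as $K\to\infty$ at every non-zero common function. The reason is that each region must generate its own points. Adding regions multiplies the information and the prior cost of a good approximation by the same factor.

For two adjacent regions with $T$ observations each and arbitrary functions, Theorem 1, Proposition 2 and Theorem 2(ii) together give the exact worst-case rate

$$\min\left\{1,\ (\log T/T)^{1/(2m)}+(\omega_T/T)^{1/(2-q)}\right\}$$

under Condition 1. In particular, a deterministic sequence $\omega_T$ gives consistency at all pairs of monotonic functions if and only if $\omega_T=o(T)$.

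## 3. Borrowing across a lattice

We now compare Theorem 2 with what is statistically possible. Let the $K=4^J$ regions form a $2^J\times2^J$ lattice $(J\ge1)$ with nearest-neighbour edges $k\sim k'$, and let $T_k=T$. For $\rho\ge0$, define

$$\mathcal L(\rho)=\left\{(\lambda_1,\ldots,\lambda_K)\in\mathcal M^K:\ \frac1K\sum_{k\sim k'}\|\lambda_k-\lambda_{k'}\|^2\le\rho^2\right\}.$$

The constraint bounds the energy $\mathcal E$ with $p=1$. Put

$$R(\rho)=\min_{n\in\{1,4,16,\ldots,K\}}\left\{(n-1)\rho^2+(nT)^{-1/m}\right\}.$$

Balancing the two terms shows that $R(\rho)$ has the order of $\min\{T^{-1/m},\,(KT)^{-1/m}+(\rho^2/T)^{1/(m+1)}\}$.

Consider the following prior, which does not involve $\rho$. Draw $n\in\{1,4,\ldots,K\}$ with probability proportional to $\exp(-KT\varepsilon_{nT}^2)$, and divide the lattice into square blocks of $n$ regions. Independently for each block, draw one function from $\phi$ and assign it to all regions of that block. Let $\Pi^*$ denote the resulting posterior. Random clusters of regions are familiar from disease mapping (Knorr-Held & Raßer, 2000), and model weights of this form are used by Ghosal et al. (2008).

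THEOREM 3. *Let $m\ge2$, assume Condition 1 and let the variances be known.*

(i) *Every estimator satisfies $\sup_{\mathcal L(\rho)}E(K^{-1}\sum_k\|\hat\lambda_k-\lambda_k\|^2)\ge cR(\rho)$.*

(ii) *For every $\rho\ge0$ and every truth in $\mathcal L(\rho)$, with probability at least $1-4\exp\{-(KT)^{1/2}\}$,*

$$\Pi^*\left[\bar E^2>CR(\rho)\{\log(2+KT)\}^{1/m}\ \middle|\ \mathcal D\right]\le2\exp\{-(KT)^{1/2}\}.$$

Each class $\mathcal L(\rho)$ contains $(\lambda^\circ,\ldots,\lambda^\circ)$. The worst-case squared rate of (1) over this class is therefore at least of order $\varepsilon_T^2$, however $\omega$ is tuned. At $\rho=0$ this exceeds the squared rate of $\Pi^*$ by the factor $K^{1/m}$, up to logarithms.

## 4. Discussion

The lower bounds in §2 concern where the posterior puts its mass, and Theorem 2(ii) concerns a least favourable function. They do not exclude gains in constants or a more accurate posterior mean. They are thus compatible with the improvements in posterior means that Rohrbeck et al. (2018) report in simulations.

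We have not determined the exact rate for $m=1$, where only Proposition 1 applies, or for smoother functions and non-normal responses. Theorem 3 leaves a logarithmic gap and is restricted to a lattice with known variances. It nevertheless suggests that, when there are many small regions, neighbours should be allowed to share points.

## Appendix

### *Approximation and prior mass*

Put $\kappa=1+\max(p,1)$. For $a,b\in[0,1]$ we have $q|a-b|^{\kappa-1}\le|a^p-b^p|\le\max(p,1)|a-b|^q$. Jensen's inequality then gives, for $f,f',g\in\mathcal M$,

$$|\Gamma(f,g)-\Gamma(f',g)|\le\kappa\|f-f'\|_1^q,\qquad q\|f-g\|_1^\kappa\le\Gamma(f,g)\le1. \tag{A1}$$

We also use $\|f-g\|^2\le\|f-g\|_1$ and

$$T^{-1/m}\le\varepsilon_T^2\le1,\qquad\varepsilon_T^{2-2m}\log(2+T)\le2T\varepsilon_T^2. \tag{A2}$$

The first lemma uses an adaptive dyadic partition, a device of Birman & Solomyak (1967) that Gao & Wellner (2007) applied to monotonic functions. We need a count that loses no logarithm when $m=2$.

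LEMMA A1. *Let $m\ge2$, $0<t\le1$ and $f\in\mathcal M$. There is a function $g$ with $\|f-g\|^2\le Ct$ that is generated by at most $Ct^{1-m}$ points, whose locations are lower corners of dyadic cubes of side at least $t/2$ and whose marks are multiples of $t$. The logarithm of the number of such functions is at most $Ct^{1-m}\log(2/t)$.*

*Proof.* Extend $f$ to $\mathbb R^m$ by truncating each coordinate to $[0,1]$, and write $\mathbf 1=(1,\ldots,1)$. Call a dyadic cube $a+[0,h]^m\subseteq X$ heavy if $h\{f(a+h\mathbf 1)-f(a)\}>t$. A heavy cube has $h>t$. Let $n_h$ be the number of heavy cubes of side $h$. We claim that

$$\sum_hn_hh^{m-2}\le C/t. \tag{A3}$$

For $z\in[-1,1]^{m-1}\times\{0\}$, let $F(u)=f(z+u\mathbf 1)$, and write $F(A)$ for the increment of $F$ over an interval $A$. Let $\mathcal J$ be the finite family of dyadic intervals with $|A|\le1$ and $|A|F(A)>t/3$. Its minimal members have disjoint interiors, and every member contains a minimal one. Therefore

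$$\sum_{A\in\mathcal J}\frac1{|A|}\le\sum_{A\text{ minimal}}\frac2{|A|}\le\frac6t\sum_{A\text{ minimal}}F(A)\le\frac6t .$$

If $z+u\mathbf 1$ lies in a heavy cube of side $h$, then $F(u+h)-F(u-h)>t/h$. Hence $u$ lies in the concentric triple of a member of $\mathcal J$ of length $h$, and

$$\sum_hh^{-2}\,\big|\{u:z+u\mathbf 1\text{ lies in a heavy cube of side }h\}\big|\le18/t .$$

Integration over $z$ proves (A3).

Starting from $X$, subdivide heavy cubes until none remains. By (A3), the number of final cubes is at most $1+2^m\sum_hn_h\le Ct^{1-m}$. At the lower corner $a$ of each, place a point with mark $t\lfloor f(a)/t\rfloor$. On a final cube of side $h$ we then have $0\le f-g\le2t/h$. Thus $\|f-g\|^2\le4t^2(1+4\sum_hn_hh^{m-2})\le Ct$. Each point has at most $(2/t)^{m+1}$ possible values, which gives the count. □

LEMMA A2. *Let $m\ge1$ and $0<u\le1/2$, and let $g$ be generated by $n\ge1$ points with locations $a_j\in[0,1-u]^m$. Then $\phi\{\|\tilde\lambda-g\|_1\le(mn+1)u\}\ge u^{Cn}$.*

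*Proof.* There are at most $2^{n+I}$ allocations of $n$ points. So, with probability at least $e^{-Cn}u^{mn}$, there are exactly $n$ points, all with positive coordinates, and $\xi_j\in a_j+[0,u]^m$ for all $j$.

Given the locations, the set $O$ of admissible marks is convex and contains $v=\{g(\xi_j)\}_j$. Its subset $(1-u)v+uO$ has conditional probability $u^n$, and on this subset $|\delta_j-g(\xi_j)|\le u$ for all $j$. Then $\tilde\lambda\le g+u$ everywhere. Also $\tilde\lambda\ge g-u$ outside the $mn$ slabs $\{a_{j,i}\le x_i<a_{j,i}+u\}$, each of which has volume $u$. □

For the function $g$ of Lemma A1, the choice $u=r/(mn+1)$ gives

$$\phi(\|\tilde\lambda-g\|_1\le r)\ge\exp\{-Ct^{1-m}\log(2/r)\},\qquad0<r\le t. \tag{A4}$$

The next lemma is the converse needed for Theorem 2. It bounds the prior cost of being close to the truth and to a neighbour at the same time.

LEMMA A3. *Let $m\ge2$. There is a constant $t_0\in(0,1/2]$ such that, for all $0<t\le t_0$, $\omega\ge0$ and $g\in\mathcal M$,*

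$$\int\mathbb 1(\|\tilde\lambda-\lambda^\circ\|^2\le t)\,e^{-\omega\Gamma(\tilde\lambda,g)}\,\mathrm d\phi\le3\exp\{-ct^{1-m}\log(1/t+\omega)\}.$$

*Proof. Step* 1: *many points must lie near the discontinuity.* Let $h\le1/(16m)$. Consider the points $z$ with $\sum_iz_i=m/2$ whose first $m-1$ coordinates belong to $1/2+5mh\mathbb Z$ and are within $1/(4m)$ of $1/2$. Their number $M$ satisfies $c_1h^{1-m}\le M\le Ch^{1-m}$. The cubes $Q_z=z+[-2mh,2mh]^m$ are disjoint, and their union $U\subseteq[1/8,7/8]^m$ has volume at most $Ch$.

Let $f$ be generated by finitely many points, none of them located in $Q_z$. We show that $\int_{Q_z}(f-\lambda^\circ)^2\ge h^m/4$.

If $f(z+h\mathbf 1)\le1/2$, then $f\le1/2$ and $\lambda^\circ=1$ on $z+[0,h]^m$. Otherwise some point has a mark above $1/2$ and a location $\xi\preceq z+h\mathbf 1$. Since $\xi\notin Q_z$, we have $\xi_i<z_i-2mh$ for some $i$. Let $z'$ be $z+h\mathbf 1$ with its $i$th coordinate replaced by $z_i-2mh$. On $z'+[0,h]^m\subseteq Q_z$ we have $f>1/2$, while the coordinate sum is at most $m/2-h$, so that $\lambda^\circ=0$. The bound follows in both cases.

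Take $h=32t/c_1$. If $\|f-\lambda^\circ\|^2\le4t$, at most $16t/h^m\le M/2$ of the cubes contain no point. Hence

$$\|f-\lambda^\circ\|^2\le4t\quad\Longrightarrow\quad\text{at least }M/2\text{ points lie in }U. \tag{A5}$$

*Step* 2: *moderate $\omega$.* A fixed subset of $U$ with volume $v$ contains at least $n$ points with prior probability at most

$$E\binom Nn v^n=\{(\eta-1)v\}^n. \tag{A6}$$

By (A5) and (A6), the integral is at most $(Ct)^{M/2}$ when $t_0$ is small. This proves the lemma for $\omega\le t^{-16m\kappa}$.

*Step* 3: *large $\omega$.* Let $\omega>t^{-16m\kappa}$, and put $r=\omega^{-1/(2\kappa)}<t^{8m}$ and $N_0=r^{-1/4}$. Then $N_0\ge t^{-m}\omega^{1/(16\kappa)}\ge ct^{-m}\log\omega$. Define

$$\mathcal A=\{N\le N_0,\ \|\tilde\lambda-\lambda^\circ\|^2\le t,\ \|\tilde\lambda-g\|_1\le r\}.$$

By (A1), the part of the integral outside $\mathcal A$ is at most $e^{-N_0/\eta}+\exp(-q\omega^{1/2})\le2e^{-cN_0}$. It remains to bound $\phi(\mathcal A)$. If $\mathcal A$ is non-empty, fix one of its configurations and call the generated function $f^*$.

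Take any configuration in $\mathcal A$ and order its points by their first coordinates. Let $f_j$ be generated by the first $j$ points, with $f_0=0$. The difference $f_j-f_{j-1}\ge0$ vanishes for $x_1<\xi_{j,1}$ and does not depend on $x_1$ for $x_1\ge\xi_{j,1}$. Therefore

$$F(x_1)=\int\tilde\lambda(x)\,\mathrm dx_2\cdots\mathrm dx_m=\sum_j\alpha_j\mathbb 1(x_1\ge\xi_{j,1})$$

for constants $\alpha_j\ge\|f_j-f_{j-1}\|_1$.

Delete all points with $\alpha_j<\tau=t/N_0$, and let $f'$ be generated by those that remain. Then

$$0\le\tilde\lambda-f'\le\sum_{j\text{ deleted}}(f_j-f_{j-1}).$$

To see this, fix $x$ and let $i$ be the last retained index with $f_i(x)>f_{i-1}(x)$, or $i=0$ if there is none. We have $f'(x)\ge f_i(x)$, and every later increase at $x$ comes from a deleted point. It follows that $\|\tilde\lambda-f'\|_1\le t$, and so $\|f'-\lambda^\circ\|^2\le4t$. By (A5), at least $M/2$ points in $U$ have $\alpha_j\ge\tau$.

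Put $w=3r/\tau$, so that $w\le3r^{1/2}\le1/8$. The first coordinate of each of these points is within $w$ of the first coordinate of a point of $f^*$. Otherwise the corresponding marginal $F^*$ of $f^*$ would be constant on $(\xi_{j,1}-w,\xi_{j,1}+w)$, while the non-decreasing function $F$ jumps by at least $\tau$ at the centre of this interval. That would give

$$3r=\tau w\le\|F-F^*\|_1\le\|\tilde\lambda-f^*\|_1\le2r,$$

a contradiction.

Thus every configuration in $\mathcal A$ has at least $M/2$ points in one fixed subset of $U$, of volume at most $2wN_0\le6r^{1/4}$. By (A6), $\phi(\mathcal A)\le(6\eta r^{1/4})^{M/2}\le\exp(-ct^{1-m}\log\omega)$ when $t_0$ is small. Since $\log(1/t+\omega)\le2\log\omega$, the lemma follows. □

### *Bounds on the likelihood*

We use the testing and prior mass method of Ghosal et al. (2000), in a form that needs no tail condition on the variance priors. For $\vartheta=(\lambda,\theta)$, put $s(\theta)=(1+\theta)^{-1/2}$ and

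$$\ell_k(\tilde\vartheta,\vartheta')=\int(\tilde\lambda-\lambda')^2\,\mathrm dG_k+\{s(\tilde\theta)-s(\theta')\}^2 .$$

Write $\ell_k$ for the value with $\vartheta'$ equal to the truth, and put $S=\sum_kT_k\ell_k$. The next lemma applies to any set of regions, including a single one.

LEMMA A4. *Let $\mu$ be a measure of mass at most one on the parameters, and let $z>0$. The following hold with constants that depend only on upper and lower bounds for the true variances.*

(a) *We have $c\ell_k\le H_k^2\le C\ell_k$.*

(b) *Suppose that $\mu(\mathcal B)\ge e^{-z}$, and that $S\le z$ and $|\tilde\theta_k-\theta_k|\le\theta_k/4$ for all $k$ on $\mathcal B$. Then $\int_{\mathcal B}L\,\mathrm d\mu\ge e^{-Cz}$ with probability at least $1-e^{-z}$.*

(c) *Suppose that $\mu$ is carried by the union of at most $e^z$ sets of the form $\{\sum_kT_k\ell_k(\tilde\vartheta_k,\vartheta'_k)\le z\}$. Then, for a constant $c_0>0$, $\int Le^{c_0S}\,\mathrm d\mu\le e^{Cz}$ with probability at least $1-2e^{-z}$.*

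*Proof.* (a) Let $Z=\{\Phi(y),\Phi(y-1)\}$, where $\Phi$ is the standard normal distribution function. Its conditional mean under $\vartheta$ is

$$F_\vartheta(x)=[\Phi\{s\lambda(x)\},\ \Phi\{s\lambda(x)-s\}],\qquad s=s(\theta).$$

Hence $\int|F_{\tilde\vartheta}-F_{\vartheta'}|^2\,\mathrm dG_k\le C\ell_k(\tilde\vartheta,\vartheta')$. The arguments of $\Phi$ lie in $[-1,1]$, and $s|\tilde\lambda-\lambda|\le|\tilde s\tilde\lambda-s\lambda|+|\tilde s-s|$. Writing $F_k$ for the true conditional mean, we therefore also have

$$\int|F_{\tilde\vartheta}-F_k|^2\,\mathrm dG_k\ge c\ell_k. \tag{A7}$$

As $Z$ is bounded, the left side is at most $CH_k^2$.

For the converse, let $P$ and $\tilde P$ be the true and candidate laws of one observation. If $|\tilde\theta-\theta_k|\le\theta_k/4$, then

$$\int\frac{\mathrm dP}{\mathrm d\tilde P}\,\mathrm dP=\frac{\tilde\theta}{\{\theta_k(2\tilde\theta-\theta_k)\}^{1/2}}\int\exp\left\{\frac{(\tilde\lambda-\lambda_k)^2}{2\tilde\theta-\theta_k}\right\}\mathrm dG_k\le1+C\ell_k. \tag{A8}$$

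The chi-squared divergence dominates $H_k^2$, so $H_k^2\le C\ell_k$. For other values of $\tilde\theta$ we have $\ell_k\ge c\ge cH_k^2$.

(b) By Jensen's inequality and (A8),

$$E\left\{\left(\int_{\mathcal B}L\,\mathrm d\mu\right)^{-1}\right\}\le\mu(\mathcal B)^{-1}\sup_{\mathcal B}E(L^{-1})\le e^{Cz}.$$

Markov's inequality gives the result.

(c) For each centre $\vartheta'$, put $h_k=F_{\vartheta'_k}-F_k$, $A=\sum_kT_k\int|h_k|^2\,\mathrm dG_k$ and

$$W_{\vartheta'}=\frac18\sum_k\sum_{i=1}^{T_k}\langle h_k(x_{k,i}),Z_{k,i}-F_k(x_{k,i})\rangle-\frac A{16}.$$

Each inner product is at most $2^{1/2}|h_k(x_{k,i})|\le2$ in absolute value. The inequality $e^u\le1+u+u^2$ $(|u|\le1)$ gives $E\exp(W_{\vartheta'})\le\exp(A/32-A/16)\le1$.

Under a parameter $\tilde\vartheta$ in the set with centre $\vartheta'$, the double sum has mean at least $A-C(Az)^{1/2}$. The same inequality gives

$$E_{\tilde\vartheta}\exp(-W_{\vartheta'})\le\exp\{-A/32+C(Az)^{1/2}\}\le\exp(-c_0S+Cz),$$

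where we used $A\ge cS-Cz$, a consequence of (A7).

Let $W$ be the maximum of $W_{\vartheta'}$ over the centres. Then $E(e^W)\le e^z$ and, by Fubini's theorem, $E(e^{-W}\int Le^{c_0S}\,\mathrm d\mu)\le e^{Cz}$. Two applications of Markov's inequality complete the proof. □

For lower bounds we compare prior masses, following Castillo (2008). Since $E(L)=1$, any non-random finite measure $\mu$ satisfies

$$\int_{\mathcal A}L\,\mathrm d\mu\le e^z\mu(\mathcal A)\quad\text{with probability at least }1-e^{-z}. \tag{A9}$$

### *Proofs of Theorem 1 and Proposition 1*

Integrate the other regions out of (1). The marginal posterior of region $k$ is proportional to $Le^{-V(\tilde\lambda_k)}\,\mathrm d(\phi\times\pi_k)$, where $L$ now involves that region only. Here $e^{-V(f)}$ is the integral of $\exp\{-\omega\sum_{k'\ne k}d_{k,k'}\Gamma(f,\tilde\lambda_{k'})\}$ against an almost surely finite positive measure that does not depend on $f$. Normalize so that $V(\lambda_k)=0$. By (A1), whatever the other regions' data,

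$$|V(f)|\le\omega d_k\min(1,\ \kappa\|f-\lambda_k\|_1^q). \tag{A10}$$

*Proof of Theorem* 1. Put $b=(\omega d_k/T)^{1/(2-q)}$. Condition 1, (A10) and Young's inequality give

$$|V(\tilde\lambda_k)|\le CTb^{2-q}\ell_k^{q/2}\le c_0T\ell_k/2+CTb^2. \tag{A11}$$

Let $g$ approximate $\lambda_k$ as in Lemma A1 with $t=\varepsilon_T^2$, and let

$$\mathcal B=\{\|\tilde\lambda_k-g\|_1\le t,\ |\tilde\theta_k-\theta_k|\le t/(4B)\}.$$

By (A2) and (A4), Lemma A4(b) applies with $z=CT\varepsilon_T^2$. So does part (c), with centres formed from the functions of Lemma A1 and a grid of mesh $\varepsilon_T$ for $s(\theta)\in(0,1)$.

The two resulting events do not involve $\omega$, and their intersection has probability at least $1-3e^{-z}$. On it, (A11) gives, for all $\omega\ge0$ and $A>0$,

$$\Pi\{\ell_k>A(\varepsilon_T^2+b^2)\mid\mathcal D,\omega\}\le\exp\{-(c_0A/2-C)T(\varepsilon_T^2+b^2)\}.$$

Take $A$ large, and use Lemma A4(a) and $\|\tilde\lambda_k-\lambda_k\|^2\le B\ell_k$. □

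*Proof of Proposition* 1. For $f\in\mathcal M$, place points at the lower corners $a$ of a regular grid of mesh $h$, with marks $h\lfloor f(a)/h\rfloor$. Telescoping along the diagonals of the grid shows that the $L_1$ error is at most $(m+1)h$. By absolute continuity, these finitely many functions form a net for $\mathcal M$ in $L_2(G_k)$ whose radius tends to zero with $h$.

Fix $\zeta>0$. Lemma A2, absolute continuity and the assumption on $\pi_k$ show that $\{\ell_k\le\zeta,\ |\tilde\theta_k-\theta_k|\le\theta_k/4\}$ has positive mass under $\phi\times\pi_k$. Thus Lemma A4(b) and (c) apply with $z=\zeta T_k$ for large $T_k$. By (A10), eventually $|V|\le z$ for all $\omega\le\bar\omega$. Hence

$$\sup_{\omega\le\bar\omega}\Pi(H_k^2>C\zeta\mid\mathcal D,\omega)\le e^{-\zeta T_k}$$

except with probability $3e^{-\zeta T_k}$, where $C$ depends only on $\theta_k$. The exceptional event involves only the data of region $k$. Apply the Borel–Cantelli lemma with $\zeta$ small. □

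### *Proof of Proposition 2*

Let $\sigma=ab_T$, where $a\in(0,1)$ is a constant chosen below. Let $\mathcal B$ be the set on which $\|\tilde\lambda_1-\sigma\|_1\le c_1\sigma^2$, $\|\tilde\lambda_2-1\|_1\le c_1\sigma^2$ and $|\tilde\theta_k-\theta_k|\le\sigma/(4B)$ $(k=1,2)$. Let $\mathcal A=\{\max(H_1,H_2)\le c_2\sigma\}$.

We have $\Gamma(0,1)=1$ and $\Gamma(\sigma,1)=(1-\sigma^p)(1-\sigma)\le1-\sigma^q$. By (A1) and Lemma A4(a), we can choose $c_1$ and $c_2$, independently of $a$, so that

$$\mathcal E\le1-3\sigma^q/4\ \text{ on }\mathcal B,\qquad\mathcal E\ge1-\sigma^q/4\ \text{ on }\mathcal A .$$

Lemma A2 with one point at the origin gives $\nu(\mathcal B)\ge(c\sigma)^C$. Since $\sigma\ge a\varepsilon_T$, Lemma A4(b) applies with $z=CT\sigma^2\to\infty$ for large $T$. Together with (A9), it shows that, with probability tending to one,

$$\Pi(\mathcal A\mid\mathcal D,\omega_T)\le\exp(-\omega_T\sigma^q/2+CT\sigma^2),$$

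where $C$ does not depend on $a$. Now $\omega_T\sigma^q\ge Tb_T^{2-q}\sigma^q=a^{q-2}T\sigma^2$, so the bound tends to zero when $a$ is small. □

### *Proof of Theorem 2*

For $v\in\{1,1/2,1/4,\ldots\}$, let $\Omega_v=\{\omega:v/2<\varepsilon(T,\omega)^2\le v\}$. These sets cover $[0,\infty)$, and only those with $v\ge\varepsilon_T^2$ can be non-empty. For each non-empty set we bound the posterior probabilities in (i) and (ii) by $e^{-KTv}$, uniformly over $\Omega_v$, outside an event of probability at most $3e^{-KTv}$. As $KT\varepsilon_T^2\ge1$, summation over $v$ then proves both parts. Put $z=C_1KTv$ for a large constant $C_1$.

*The denominator.* We construct a set $\mathcal B_v$ that satisfies the conditions of Lemma A4(b), and on which $\omega\mathcal E\le z$ for all $\omega\in\Omega_v$. In all cases we require $|\tilde\theta_k-\theta_k|\le v/(4B)$ for every $k$, which has prior probability at least $e^{-CKTv}$.

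For $v=1$, require also that no region has any points. This has probability $\eta^{-K}$ and gives $\mathcal E=0$ and $S\le CKT$.

For $v\le1/2$, every $\omega\in\Omega_v$ satisfies $\log(2+T+\omega)\le Tv^m$. Put $r=\exp(-Tv^m/q)$, so that $r\le1/T\le v$ and $\omega r^q\le1$. Let $g$ approximate $\lambda$ as in Lemma A1 with $t=v$, and require $\|\tilde\lambda_k-g\|_1\le r$ for every $k$. By (A4), this has probability at least $e^{-CKTv}$. On $\mathcal B_v$ we have $S\le CKTv$ and, by (A1), $\omega\mathcal E\le CKD\omega r^q\le CK$.

Thus, with probability at least $1-e^{-z}$,

$$\inf_{\omega\in\Omega_v}\int Le^{-\omega\mathcal E}\,\mathrm d\nu\ge e^{-C_2z}. \tag{A12}$$

*Part* (i). The product over regions of the covers used for Theorem 1 satisfies the condition of Lemma A4(c). Bounding $e^{-\omega\mathcal E}$ by one in the numerator of (1), we obtain $\Pi(S>Az\mid\mathcal D,\omega)\le\exp\{-(c_0A-C-C_2)z\}$ on $\Omega_v$. Take $A$ large and use $KT\bar H^2\le CS$.

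*Part* (ii). Let $\omega_v=\inf\Omega_v$ and $t=av$, where $a\le t_0$. By continuity, $\log(2+T+\omega_v)\ge T(v/2)^m$. We claim that

$$\log(1/t+\omega_v)\ge c\log(2+T+\omega_v)\ge cTv^m, \tag{A13}$$

with constants independent of $a$. If $\omega_v\ge T$, this follows from $2+T+\omega_v\le(2+\omega_v)^2$. If $\omega_v<T$, then $(v/2)^m\le\log(2+2T)/T$. Hence $1/t\ge\max(2,cT^{1/(2m)})$, which again gives (A13).

The bound of Lemma A3 at $(t,\omega_v)$ is therefore at most $\beta=3\exp(-ca^{1-m}Tv)$. Since $Tv\ge1$, we have $\beta<1$ for small $a$.

Colour a spanning forest of the adjacency graph with two colours, and let $\mathcal K$ be the larger colour class. It contains at least $K/2$ regions, and each $k\in\mathcal K$ has a neighbour $k'\notin\mathcal K$. On $\mathcal A=\{\bar E^2\le t/4\}$, at least $K/4$ regions of $\mathcal K$ satisfy $\|\tilde\lambda_k-\lambda^\circ\|^2\le t$.

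There are at most $2^K$ possibilities for this set of regions. For each possibility, retain in $\mathcal E$ only one edge $(k,k')$ for each of its members, and condition on the functions outside $\mathcal K$. The integral with respect to $\nu$ then factorizes, and Lemma A3 yields

$$\int_{\mathcal A}e^{-\omega_v\mathcal E}\,\mathrm d\nu\le2^K\beta^{K/4}\le e^{-(C_2+2)z}$$

when $a$ is a sufficiently small constant. We have $e^{-\omega\mathcal E}\le e^{-\omega_v\mathcal E}$ on $\Omega_v$. Hence (A9) and (A12) give $\sup_{\omega\in\Omega_v}\Pi(\mathcal A\mid\mathcal D,\omega)\le e^{-z}$ with probability at least $1-2e^{-z}$. Finally, $\mathcal A$ contains $\{\bar E^2<a\,\varepsilon(T,\omega)^2/4\}$ for every $\omega\in\Omega_v$.

*Part* (iii). Take $z=C_1KT$. Since $\mathcal E=0$ on $\mathcal B_1$, the bound (A12) with this $z$ holds uniformly over all $\omega\ge0$.

Under $\phi$, the essential supremum of $\tilde\lambda$ is zero if $N=0$. Otherwise it is almost surely the largest mark, whose distribution has no atoms. As $\|\lambda\|>0$, it follows that $\beta_t=\phi(\|\tilde\lambda-\lambda\|^2\le t)\to0$ as $t\to0$. Therefore

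$$\nu(\bar E^2\le t/2)\le2^K\beta_t^{K/2}\le e^{-(C_2+2)z}$$

for some $t>0$ that does not depend on $K$. The result follows from (A9). □

### *Proof of Theorem 3*

*Part* (i). We combine the usual antichain construction (Gao & Wellner, 2007; Han et al., 2019) with a spatial bump. Let $n$ be the smallest element of $\{1,4,\ldots,K\}$ for which $n=K$ or $n\rho^2\ge2(nT)^{-1/m}$. Put $M=\lceil(nT)^{1/m}\rceil$ and $h=1/M$. Evaluating the expression that defines $R(\rho)$ at $1$ if $n=1$, and at $n/4$ otherwise, gives $R(\rho)\le Ch$.

Partition $X$ into cubes of side $h$, indexed by $\{0,\ldots,M-1\}^m$. Call a cube active if its indices sum to $M-1$. The number of active cubes lies between $cM^{m-1}$ and $M^{m-1}$.

Divide the lattice into blocks of side $b=n^{1/2}$. If $n=K$, put $\psi_k=1$. Otherwise, for the region in position $(i,j)\in\{1,\ldots,b\}^2$ of its block, put

$$\psi_k=\min(i,\ b+1-i,\ j,\ b+1-j)/b .$$

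In both cases $0<\psi_k\le1$, and $\psi_k^2$ sums to at least $cn$ over each block.

Attach a bit to each pair consisting of a block and an active cube. Let $\lambda_k$ be zero on cubes with index sum below $M-1$ and one on those with index sum above it. On an active cube, let it be $\psi_k$ times the corresponding bit. Distinct active cubes contain no comparable points, so $\lambda_k\in\mathcal M$.

If $n=K$, all the functions are equal. Otherwise, adjacent functions differ by at most $1/b$, also across block boundaries, and only on a set of volume at most $h$. There are at most $2K$ edges, so $K^{-1}\sum_{k\sim k'}\|\lambda_k-\lambda_{k'}\|^2\le2h/n\le\rho^2$. All choices of bits therefore give members of $\mathcal L(\rho)$.

Changing one bit gives a Kullback–Leibler divergence of at most $CnTh^m\le C$. It changes the functions by at least $cnh^m/K$ in averaged squared distance, and different bits act on disjoint sets of pairs $(k,x)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if adjacent vertices of a hypercube of laws have divergence at most $\alpha$, every estimator of the bits has worst-case expected proportion of errors at least $e^{-\alpha}/4$. There are at least $c(K/n)h^{1-m}$ bits, so the minimax risk is at least $ch\ge cR(\rho)$.

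*Part* (ii). Put $r^2=\min_n\{(n-1)\rho^2+\varepsilon_{nT}^2\}$ and $z=KTr^2$. Then

$$r^2\le R(\rho)\{\log(2+KT)\}^{1/m},\qquad z\ge(KT)^{1/2}\ge\log(J+1).$$

Let $\mu$ be the prior with unnormalized weights $\exp(-KT\varepsilon_{nT}^2)$. Each of the $J+1$ weights is at most $\exp\{-(KT)^{1/2}\}$, so $\mu$ has mass at most one.

Take the $n$ that attains $r^2$, and let $\bar\lambda_k\in\mathcal M$ be the average of the true functions over the block containing $k$. For $b\ge2$, the Laplacian of a $b\times b$ lattice has spectral gap $4\sin^2\{\pi/(2b)\}\ge4/b^2$. Hence

$$\frac1K\sum_k\|\bar\lambda_k-\lambda_k\|^2\le(n-1)\rho^2,$$

and this also holds for $n=1$. Apply Lemma A1 and (A4), with $t=\varepsilon_{nT}^2$ and radius $t$, to each of the $K/n$ block averages. By (A2), $\mu(S\le Cz)\ge e^{-Cz}$. Lemma A4(b) then gives $\int L\,\mathrm d\mu\ge e^{-C_3z}$ with probability at least $1-e^{-z}$.

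The block sizes with $\varepsilon_{nT}^2>(C_3+3)r^2$ have total mass at most $e^{-(C_3+2)z}$. By (A9), their posterior probability is at most $e^{-z}$ outside a further event of probability $e^{-z}$.

For each remaining block size, take the product over blocks of the nets of Lemma A1 with $t=\varepsilon_{nT}^2$. Its log-cardinality and its radius in $\sum_kT\ell_k$ are both at most $CKT\varepsilon_{nT}^2\le Cz$. There are at most $e^z$ such sizes, so Lemma A4(c) applies to this part of $\mu$ with $Cz$ in place of $z$. For a large constant $A$, this part contributes at most $e^{-z}$ to $\Pi^*(S>Az\mid\mathcal D)$, outside an event of probability $2e^{-z}$. Since $KT\bar E^2\le BS$, the proof is complete. □
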